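# Rounds Versus Value Injection Queries in Learning Non-Boolean Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin, Aspnes, Chen, Eisenstat and Reyzin showed that one nonadaptive round of polynomially many value injection queries suffices to learn acyclic Boolean probabilistic circuits of constant fan-in and logarithmic depth. We determine how much adaptivity is needed over larger alphabets. Fix an alphabet of at least three symbols, a fan-in bound of at least two and a constant $c>0$, and consider circuits with $n$ wires and depth at most $c\log n$. At constant accuracy and confidence, the optimal number of queries for an $r$-round learner lies between $n^{c_1n^{c_1/r}}$ and $n^{c_2n^{c_2/r}}$, where $c_1,c_2>0$ are constants. Thus any fixed number of rounds requires $\exp(n^{\Omega(1)})$ queries, and $\Theta(\log n)$ rounds are necessary and sufficient for polynomially many queries. If the learner is given the circuit graph, this threshold becomes $\Theta(\log n/\log\log n)$. The lower bounds are unconditional and hold for transitively reduced circuits of fan-in two. The upper bounds count queries and place no limit on computation.

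**Keywords:** rounds of adaptivity, probabilistic circuits, value injection queries, query complexity, secret sharing

## 1. Introduction

Experiments on gene networks and other causal systems are often run in batches. A large batch may be affordable, while a long sequence of batches, each designed from the results of the last, may not be. We study this distinction for **value injection queries**. In such a query the learner overrides any wires it chooses in a hidden circuit and sees the resulting value of one output wire.

Angluin et al. (2009b) introduced the model. Their Circuit Builder algorithm learns deterministic circuits of constant alphabet size, constant fan-in and logarithmic depth, using experiments drawn from a universal set. They also prove an exponential query lower bound when both depth and fan-in are unbounded. Angluin et al. (2008) give evidence of computational hardness for deterministic circuits of logarithmic depth when the alphabet has polynomial size.

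The work closest to ours is that of Angluin et al. (2009a) on probabilistic gates. Their Theorem 12 gives a nonadaptive polynomial time learner for Boolean circuits of constant fan-in and logarithmic depth. It relies on test paths, which are experiments that leave only one directed path free. Their Lemma 8 exhibits a five-wire circuit over three symbols in which every test path misses an effect that another experiment reveals. That example rules out one method. It does not determine whether some other polynomial set of experiments, chosen in advance or in a few batches, would succeed.

Adaptivity has also been studied in causal models where the learner sees all the observable variables. Acharya et al. (2018) show that it does little to reduce the number of interventions needed to learn a causal Bayesian network on a known graph. Choo and Shiragur (2023) give a tight tradeoff between rounds and interventions for orienting a causal graph, a problem for which linearly many nonadaptive interventions suffice.

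In this paper we show that, with a single observed wire, a third symbol raises the number of rounds needed for polynomially many queries from one to $\Theta(\log n)$. The table gives this number for depth $c\log n$, fixed fan-in $k\ge2$ and fixed alphabet size $q$.

| | graph given | graph unknown |
|---|---|---|
| $q=2$ (Angluin et al., 2009a) | $1$ | $1$ |
| $q\ge3$ (this paper) | $\Theta(\log n/\log\log n)$ | $\Theta(\log n)$ |

Section 2 defines the model, and Section 3 proves two preliminary lemmas. Section 4 constructs circuits containing nested locks, which a learner can open only a few levels at a time. Section 5 derives the lower bounds (Theorems 7 and 8); these hold even if each query returns the exact output distribution. Section 6 gives an $r$-round learner with unrestricted computation (Theorem 9). Section 7 combines the bounds into the tradeoff and the table above (Theorem 12 and Corollary 13). It also shows that for fixed $r$, depth $\log_k n$ and large constant alphabets, the logarithm of the query complexity is $n^{1/r}$, up to an arbitrarily small change in the exponent (Theorem 14).

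## 2. Model

We use the model of Angluin et al. (2009a), with a count of rounds added. Logarithms are to base 2 unless marked otherwise. The alphabet size $q\ge2$ and the fan-in bound $k\ge2$ are constants, and asymptotic notation may depend on them.

### 2.1 Circuits and Experiments

A **probabilistic circuit** $C$ has a set $W$ of $n$ wires, including an output wire $z$, with values in $\Sigma=\{0,\dots,q-1\}$. Each wire has a **gate**, which consists of a list of input wires and a map from their values to distributions on $\Sigma$. The **circuit graph** has an edge $(u,w)$ when $u$ is an input of $w$. It is always acyclic.

A wire is **relevant** if it has a directed path to $z$. The **depth** of $C$ is the greatest length of a path ending at $z$. The **descendants** of $w$ are the relevant wires, other than $w$, that are reachable from $w$. A circuit is **transitively reduced** if the ends of an edge are never also joined by a longer directed path. Let $\mathcal C(n,d)$ be the class of circuits on $W$ with output $z$, fan-in at most $k$ and depth at most $d$.

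An **experiment** is a map $e:W\to\Sigma\cup\{*\}$. If $e(w)\in\Sigma$, then $w$ is **fixed** to that value. Otherwise $w$ is **free**, and its gate draws its value using fresh randomness. We write $C(e)$ for the resulting distribution of $z$.

The experiment $e|_{S=x}$ is obtained from $e$ by fixing the wires of $S$ to the values $x$. For a distribution $D$ on $\Sigma$, put
$$C(e|_{w=D})=\sum_{\sigma}D(\sigma)\,C(e|_{w=\sigma}).$$
If $e$ fixes the inputs of a gate $g$, then $g(e)$ is the distribution that $g$ assigns to those values. Statistical distance is $\operatorname{dist}(D,D')=\frac12\sum_\sigma|D(\sigma)-D'(\sigma)|$.

### 2.2 Learning in Rounds

A **value injection query** submits an experiment $e$ and receives one sample from $C(e)$. A learner knows $W$, $z$ and the class containing the target $C$. With probability at least $1-\delta$, it must output a circuit $C'$ such that $\operatorname{dist}(C(e),C'(e))\le\varepsilon$ for every experiment $e$.

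An **$r$-round learner** submits at most $r$ batches of queries. It receives the answers to a batch only after submitting all of it. It may be randomized, and its computation is unrestricted. We count, in the worst case, both its **queries** and its **distinct experiments**. The second count ignores repetitions, so a lower bound on it is also a lower bound on the first.

### 2.3 Example: Sharing a Bit

For $B\ge2$, a **$B$-way sharing scheme** consists of one-input gate functions $T,R_1,\dots,R_B$ with the following property. Given $\sigma\in\Sigma$, draw $y$ from $T(\sigma)$, and then draw $y_j$ from $R_j(y)$ independently for each $j$. The joint distribution of any proper subset of $y_1,\dots,y_B$ must not depend on $\sigma$.

For $q\ge3$, the **ternary scheme** is the following 2-way scheme. Let $T(0)$ be a fair coin on $\{0,1\}$, and let $T(\sigma)=2$ for $\sigma\ne0$. Let $R_1=R_2$ copy the symbols 0 and 1 and replace any other symbol by a fair coin. Each share alone is a fair coin. The two shares are equal if $\sigma=0$ and independent otherwise.

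This is the mechanism of Lemma 8 of Angluin et al. (2009a), with the final coin flip moved into the two branches.

## 3. Preliminary Results

Following Angluin et al. (2009a), call a gate $g'$ **$\theta$-correct** for $w$ in $C$ if
$$\operatorname{dist}\big(C(e),C(e|_{w=g'(e)})\big)\le\theta$$
for every experiment $e$ that leaves $w$ free and fixes the inputs of $g'$. Every gate is 0-correct for an irrelevant wire. We need a version of their Lemma 13 with a separate error for each wire.

**Lemma 1** *Let $C$ and $C'$ be circuits with the same wires and output, and let $e$ be an experiment. Suppose that for each wire $w$ free in $e$, the gate of $C'$ at $w$ is $\theta_w$-correct for $w$ in $C$. Then $\operatorname{dist}(C(e),C'(e))\le\sum_{w\text{ free in }e}\theta_w$.*

**Proof** We use induction on the number of free wires. If there are none, both outputs equal $e(z)$. Otherwise, since $C'$ is acyclic, some free wire $w$ has a gate $g'$ in $C'$ whose inputs are all fixed. Put $D=g'(e)$. Then $C'(e)=C'(e|_{w=D})$, and $C(e)$ is within $\theta_w$ of $C(e|_{w=D})$. Apply the inductive hypothesis to each $e|_{w=\sigma}$ and average over $D$. ■

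The next lemma will select a few experiments from exponentially many. Its proof is a known argument. One chooses a basis of maximum volume, as for the barycentric spanners of Awerbuch and Kleinberg (2008), after taking powers to reduce the loss (Bloom et al., 2012; Barvinok, 2014; Altschuler and Parrilo, 2021).

**Lemma 2** *Let $\mathcal F$ be a finite set of real multilinear polynomials in $M\ge5$ variables. There is a subset $\mathcal F_0$ of size at most $(M^2+1)^M$ such that for all $f\in\mathcal F$ and $\xi\in\mathbb R^M$,*
$$|f(\xi)|\le2\max_{f_0\in\mathcal F_0}|f_0(\xi)|,$$
*where an empty maximum is zero.*

**Proof** Let $p=M^2$. The powers $f^p$, for $f\in\mathcal F$, span a space of dimension $m\le(p+1)^M$. If $m=0$, take $\mathcal F_0$ empty. Otherwise fix coordinates on this space and choose $f_1,\dots,f_m\in\mathcal F$ to maximize $|\det(f_1^p,\dots,f_m^p)|$. By Cramer's rule, every $f^p$ is a linear combination of the $f_i^p$ with coefficients in $[-1,1]$. Hence $|f(\xi)|\le m^{1/p}\max_i|f_i(\xi)|$. Finally, $m^{1/p}\le(M^2+1)^{1/M}\le2$. ■

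## 4. Locked Circuits

Our circuits split a bit into shares recursively, as in the secret sharing construction of Benaloh and Leichter (1990). Each share travels in one of $L$ lanes, and at each split a hidden key shifts the lanes of the new shares. At the leaves, multiplexers pass only one lane. The learner sees a shared value only if it selects the correct lane for every share of that value.

### 4.1 Keys and Addresses

Fix a $B$-way sharing scheme, a power of two $L\ge2$, and positive integers $A$ and $h$. Take the complete $B$-ary tree of height $h$, with leaves at height 0. Write $v_1,\dots,v_B$ for the children of an internal node $v$. Each internal node has a **key**
$$K_v=(K_{v,1},\dots,K_{v,B})\in\mathbb Z_L^B,\qquad K_{v,1}=0,$$
so there are $L^{B-1}$ possible keys for $v$.

Each leaf $v$ has $\log L$ **address wires**, whose gates are the constant 0. All Boolean gates below read a nonzero symbol as 1. Every experiment gives the address wires deterministic values, which specify an **address** $a(v)\in\mathbb Z_L$ in binary. For an internal node, put $a(v)=a(v_1)$.

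Given an experiment and the keys, we call every leaf **open**. An internal node $v$ is **open** if all its children are open and
$$a(v_j)-a(v)=K_{v,j}\qquad(j=1,\dots,B).\tag{1}$$
The left side of (1) depends only on the experiment. Thus an experiment makes one guess at each key, and a node is open exactly when all the guesses in its subtree are right.

### 4.2 Modules

A **formula** will mean a tree of deterministic Boolean gates whose inputs all have the same depth. A **module of type $v$** has inputs $x_\ell$, for $\ell\in\mathbb Z_L$, and one output. It is defined recursively.

If $v$ is a leaf, the module is a multiplexer that selects $x_{a(v)}$. It is a complete binary tree of selectors, with one address wire of $v$ controlling each layer. A selector with data inputs $y_0,y_1$ and address bit $a$ has three wires, which compute $y_0\wedge\neg a$, $y_1\wedge a$, and the OR of these two.

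If $v$ is internal, the module has $A$ **branches**. Branch $i$ contains:

- a **split wire** $s_{i,\ell}=T(x_\ell)$ for each $\ell\in\mathbb Z_L$;
- a **reader** $y_{i,j,\ell}=R_j(s_{i,\ell-K_{v,j}})$ for each $j\le B$ and $\ell\in\mathbb Z_L$;
- for each $j\le B$, a new module of type $v_j$ with inputs $(y_{i,j,\ell})_{\ell\in\mathbb Z_L}$.

A fixed formula, the **decoder**, computes the output from the $AB$ submodule outputs. All modules of one type use the same key or the same address wires. Apart from address wires, distinct submodules are disjoint.

The next lemma holds for every experiment, including those that fix wires inside the module.

**Lemma 3** *Fix the keys and an experiment. The output distribution of a module of type $v$, as a function of its input values $x\in\Sigma^L$, depends only on $x_{a(v)}$. If $v$ is not open, it does not depend on $x$ at all.*

**Proof** We use induction on height. A selector with address bit $a$ ignores $y_{1-a}$, whichever of its three wires are fixed. This proves the claim for leaves.

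Let $v$ be internal. Call a reader **live** if it is $y_{i,j,a(v_j)}$ for some branch $i$ and some open child $v_j$. Given the values of all the readers, the submodule outputs are independent, because the address wires are deterministic. By induction, their joint distribution depends only on the values of the live readers.

Group the live readers by the split wire that they read. Given $x$, the groups are independent, and each contains at most one reader for each $j$. A group of fewer than $B$ readers has a distribution that does not depend on $x$. This is immediate if its split wire is fixed. Otherwise it follows from the sharing property, applied to the free readers of the group.

A group of $B$ readers can occur only if all the children are open and the values $a(v_j)-K_{v,j}$ coincide. Since $K_{v,1}=0$, this means that $v$ is open. In that case the live readers of branch $i$ all read $s_{i,a(v)}$, whose only input is $x_{a(v)}$. ■

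### 4.3 Stages

A **stage** has one input wire and its own tree, keys and address wires. It contains one or more modules of the root type, each with all $L$ inputs identified with the input of the stage. If there are several, a fixed formula, the **amplifier**, combines their outputs.

Connect $m$ stages in series, numbered from the output, so that stage $i+1$ feeds stage $i$. The input of stage $m$ is a wire whose gate is a constant $\beta\in\{0,1\}$. Call the resulting **locked circuit** $C_{K,\beta}$, where $K$ lists all the keys. The names of the wires do not depend on $K$ or $\beta$.

Every wire is relevant, and all paths from a given wire to the output have the same length. Hence $C_{K,\beta}$ is transitively reduced. We may increase its size by adding isolated constant wires.

An internal node at height $y$ in stage $i$ has **rank** $(i-1)h+y$. Ranks run from 1 to $mh$.

**Lemma 4** *Let $1\le y\le mh$, and let $K$ and $K'$ agree on all nodes of rank at most $y$. If an experiment $e$ opens no node of rank $y$ under $K$, then it opens none under $K'$, and*
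$$C_{K,\beta}(e)=C_{K',\beta'}(e)\qquad\text{for all }\beta,\beta'.$$

**Proof** Whether a node of rank $y$ is open depends only on $e$ and on keys of rank at most $y$. The modules whose types have rank $y$ are identical in the two circuits. By Lemma 3, their output distributions do not depend on their inputs. They use independent randomness, so their joint output distribution is the same in both circuits.

The circuit output is computed from these outputs by decoders and the amplifier of their stage, followed by the lower-numbered stages. These parts are also identical in the two circuits. ■

## 5. Lower Bounds on Rounds

Call a family of locked circuits **separated** if for every $K$ there is an experiment $e$ with $\operatorname{dist}(C_{K,0}(e),C_{K,1}(e))>1/2$. We first show that a learner with few experiments advances through at most $t$ ranks per round. Exposing a random instance one layer per round is a standard approach to lower bounds on adaptivity; see, for example, Balkanski and Singer (2018).

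**Lemma 5** *Consider a separated family of locked circuits. Let $t$ be a positive divisor of $h$ with $rt\le mh$. Every $r$-round learner for the family with $\varepsilon=\delta=1/4$ uses at least*
$$L^{B^t-1}/B^h$$
*distinct experiments, even if each query returns the exact output distribution.*

**Proof** Suppose the learner uses at most $N$ distinct experiments. Give it exact answers, from which it can generate samples itself. We may then assume that it never repeats an experiment. Choose $K$ and $\beta$ uniformly, and fix the learner's randomness.

Call round $i$ **quiet** if none of its experiments opens a node of rank $it$. We claim that the keys of rank at most $it$ determine whether the first $i$ rounds are all quiet and, if they are, all the answers in those rounds. This is trivial for $i=0$. If it holds for $i-1$ and those rounds are quiet, then the keys of rank at most $(i-1)t$ determine the experiments of round $i$. Lemma 4 now gives the claim for $i$.

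Condition on values of the keys of rank at most $(i-1)t$ for which the first $i-1$ rounds are quiet. The experiments of round $i$ are then fixed, and the other keys are still independent and uniform.

Since $t$ divides $h$, a node of rank $it$ has height at least $t$, and there are at most $B^{h-t}$ such nodes. The top $t$ layers of the subtree of such a node contain $(B^t-1)/(B-1)$ internal nodes, all of rank greater than $(i-1)t$. To open the node, an experiment must guess all their keys, each of which has $L^{B-1}$ possible values. So one experiment opens some node of rank $it$ with probability at most
$$\gamma=B^{h-t}L^{-(B^t-1)}.$$
Let $N_i$ be the number of experiments in round $i$. Summing over the first round that is not quiet gives
$$\Pr[\text{some round is not quiet}]\le\gamma\sum_i\mathbb E[N_i]\le\gamma N.$$

If all rounds are quiet, the learner outputs the same hypothesis for both values of $\beta$. By separation, this hypothesis is wrong for at least one of them. The success probability is therefore at most $1/2+\gamma N/2$, and this remains true after averaging over the learner's randomness. Hence $N\ge1/(2\gamma)\ge L^{B^t-1}/B^h$. ■

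### 5.1 Three Symbols

The ternary scheme loses part of the signal at every split. We restore it by repetition and AND–OR amplification, in the manner of Moore and Shannon (1956) and Valiant (1984). The repeated modules share their addresses, so they give the learner no extra guesses.

A **ternary module** uses the ternary scheme with $B=2$ and $A=32$. Its decoder computes the exclusive or $o_i$ of the two submodule outputs in each branch $i$, and outputs
$$(o_1\vee\dots\vee o_{16})\wedge(o_{17}\vee\dots\vee o_{32}).$$
With fan-in two, the decoder has 63 gates and depth 6.

For any locked circuit, let $e_K$ be the experiment that fixes only the address wires, gives every root the address 0, and satisfies (1) at every internal node. It opens every node.

**Lemma 6** *A ternary module of height $y$ has depth $8y+2\log L$ and at most $6L\cdot64^y$ wires, excluding its inputs and address wires. Under $e_K$, if it has type $v$ and $x_{a(v)}$ is a bit, then it outputs that bit with probability at least $1-2^{-10}$.*

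**Proof** A leaf module has depth $2\log L$ and $N_0=3(L-1)$ wires. Each further unit of height adds 8 to the depth, and the number of wires satisfies $N_y=64N_{y-1}+96L+63$. Thus $N_y+3L\le64(N_{y-1}+3L)$, which gives the size bound.

Put $p=2^{-10}$. Leaf modules make no error. For an internal node, assume that each submodule errs with probability at most $p$. The branches are independent given the inputs.

If $x_{a(v)}=0$, the two live readers in a branch are equal bits, so $\Pr[o_i=1]\le2p$. The module errs with probability at most $(32p)^2=p$.

If $x_{a(v)}=1$, the two live readers are independent fair coins, so $\Pr[o_i=0]\le1/2+2p$. The module errs with probability at most $2(1/2+2p)^{16}<2^{-14}<p$. ■

**Theorem 7** *Let $q\ge3$, let $n$ be sufficiently large, and let $d\le\sqrt n$. Suppose that*
$$t=\left\lfloor\min\left\{\frac d{28r},\frac{\log n}{21}\right\}\right\rfloor\ge1.$$
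*Every $r$-round learner, with $\varepsilon=\delta=1/4$, for transitively reduced circuits with $n$ wires, fan-in two and depth at most $d$ uses at least*
$$2^{(2^t-1)\min\{d,\log n\}/42}$$
*distinct experiments, even if each query returns the exact output distribution.*

**Proof** Let $H=\lfloor\min\{d/14,(\log n)/21\}\rfloor$, so that $H\ge t$. Let $h$ be the largest multiple of $t$ not exceeding $H$. Then
$$2h\ge h+t\ge H+1>\min\{d/14,(\log n)/21\}.\tag{2}$$
Put $m=\lfloor d/(14h)\rfloor\ge1$. Then $mh\ge d/28\ge rt$.

Use $m$ stages of ternary modules with $L=4^h$. Each stage has $4^h$ root modules. Its amplifier is the $h$-fold iteration of $(y_1\vee y_2)\wedge(y_3\vee y_4)$.

A stage has depth $8h+4h+2h=14h$, so the circuit has depth at most $d$. A stage has at most $6\cdot2^{10h}$ module wires, $4^h-1$ amplifier wires and $2h2^h$ address wires. For large $n$, the whole circuit therefore has at most
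$$7m2^{10h}\le7n^{1/2+10/21}\le n$$
wires.

We next check separation. If four independent estimates of a bit each err with probability at most $p$, then one amplification step errs with probability at most $4p^2$. By Lemma 6, under $e_K$ a stage changes its input bit with probability at most $\frac14\,2^{-8\cdot2^h}$.

By (2), either $m=1$ or $h>(\log n)/42$. In both cases $m\le2^{2^h}$ for large $n$. Hence $C_{K,\beta}(e_K)$ gives $\beta$ probability greater than $4/5$, and the family is separated.

Lemma 5 gives the lower bound $2^{2h(2^t-1)-h}\ge2^{h(2^t-1)}$. By (2), $h\ge\min\{d,\log n\}/42$. ■

### 5.2 A Known Circuit Graph

So far the keys have been stored in the wiring. With only two lanes, they can be stored in the gate functions instead.

**Theorem 8** *Let $q\ge3$, let $n$ be sufficiently large, and suppose that*
$$t=\left\lfloor\frac1r\min\left\{\frac{d-2}8,\frac{\log n}7\right\}\right\rfloor\ge1.$$
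*There is a transitively reduced graph $G$ on $n$ wires, with fan-in two and depth at most $d$, such that every $r$-round learner for circuits with graph $G$, with $\varepsilon=\delta=1/4$, uses at least $2^{2^t-1}/n^{1/7}$ distinct experiments. This holds even with exact answers.*

**Proof** Take one stage containing one ternary root module, with $L=2$ and $h=rt$. Give each reader both split wires of its branch as inputs, and let its gate function ignore the one not specified by the key. This does not change the behavior of the circuit. The graph no longer depends on the keys, and all paths from a wire to the output still have equal length.

By Lemma 6, the family is separated, the depth is $8h+2\le d$, and there are at most $12\cdot64^h+2^h+1\le13n^{6/7}\le n$ wires. Apply Lemma 5, noting that $2^h\le n^{1/7}$. ■

## 6. Learning in Few Rounds

We now give a learner whose number of experiments is also doubly exponential in $d/r$. It applies to all acyclic circuits, whether or not they are transitively reduced.

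**Theorem 9** *Let $1\le r\le d<n$ be integers, and put*
$$t=d/r,\qquad s=\min\{n,\lfloor1+3tk^t\rfloor\}.$$
*There is an $r$-round learner for $\mathcal C(n,d)$ that selects at most $N=n^{O(s)}$ experiments over all rounds and repeats each of them*
$$O\big(n^2(64kq)^{2d}\,\varepsilon^{-2}\log(N/\delta)\big)$$
*times. If the circuit graph is given, one may take $N=n^{O(1)}s^{O(s)}$.*

The proof occupies the remainder of this section. We divide the wires into $r$ levels so that each wire has few descendants in its own level. Round $j$ learns the gates of level $j$, using what is known about lower levels to choose its experiments. The learner is not told the levels, so it tries every small set of wires.

### 6.1 Weights and Levels

Dividing the wires by depth would not work, because a wire may have very large fan-out. We use a weighted count of paths instead. Let $\lambda=1+1/t$, and for a relevant wire $w$ define
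$$\omega(w)=\sum_{\text{paths }p\text{ from }w\text{ to }z}\lambda^{\operatorname{length}(p)}.$$
Read backward from $z$, each such path is described by a word of at most $d$ input positions. By acyclicity, none of these words is a proper prefix of another. There are therefore at most $k^d$ paths, and
$$1\le\omega(w)\le(\lambda k)^d\le(2k)^d.$$
Put $\rho=(\lambda k)^t<3k^t$. The **level** of $w$ is the least $j\ge1$ with $\omega(w)\le\rho^j$. It is at most $r$.

**Lemma 10** *Let $w$ be relevant. Every descendant of $w$ has level at most that of $w$. The weights of the descendants sum to at most $t\,\omega(w)$. At most $s-1$ descendants have the same level as $w$.*

**Proof** The output has no descendants. For $w\ne z$ we have $\omega(w)=\lambda\sum_u\omega(u)$, where $u$ ranges over the relevant wires that have $w$ as an input. Weights therefore decrease along paths, which proves the first claim.

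By induction from the output, the descendants of $w$ have total weight at most
$$\sum_u(1+t)\,\omega(u)=(1+t)\,\omega(w)/\lambda=t\,\omega(w).$$
Weights in level $j$ lie in $[\rho^{j-1},\rho^j]$. So at most $t\rho\le3tk^t$ descendants share the level of $w$. Their number is also at most $n-1$. ■

### 6.2 Patterns

A **pattern** consists of:

- a wire $w$ and a set $S\ni w$ of at most $s$ wires;
- a list $I(u)$ of at most $k$ wires for each $u\in S\setminus\{w\}$;
- a set $P\subseteq W\setminus S$ of at most $k(s+1)$ wires, containing every listed wire outside $S$, and an assignment $\alpha:P\to\Sigma$.

A **context** for the pattern is an experiment that leaves $S$ free and fixes $P$ according to $\alpha$.

Introduce a variable $\xi_w(\sigma)$ for each $\sigma\in\Sigma$. For each $u\in S\setminus\{w\}$, introduce a variable $\xi_u(\sigma\mid y)$ for each $\sigma\in\Sigma$ and each tuple $y$ of values for $I(u)$. There are at most $M=sq^{k+1}\ge8$ variables. For $x\in\Sigma^S$ define the multilinear monomial
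$$\nu_\xi(x)=\xi_w(x_w)\prod_{u\in S\setminus\{w\}}\xi_u\big(x_u\mid(x,\alpha)_{I(u)}\big),$$
where $(x,\alpha)_{I(u)}$ lists the values that $x$ and $\alpha$ give to $I(u)$.

### 6.3 The Algorithm

Set
$$\eta=\frac{\varepsilon}{n(64kq)^d},\qquad\theta_j=(16qt)^j\eta.$$
The learner maintains a set of candidate circuits, starting with $V_0=\mathcal C(n,d)$. In round $j$ it picks any $\widehat C\in V_{j-1}$. For every pattern and every integer $i$ with $0\le i\le\lceil d\log(2k)\rceil$, it does the following.

1. Put $\Delta_i=2^{i+1}t\theta_{j-1}$. Call a context $b$ **$i$-reliable** if
$$\operatorname{dist}\big(C''(b|_{S=x}),\widehat C(b|_{S=x})\big)\le\Delta_i$$
for all $C''\in V_{j-1}$ and $x\in\Sigma^S$.
2. For every $i$-reliable context $b$ and every $\tau\in\Sigma$, form the multilinear polynomial
$$f_{b,\tau}(\xi)=\sum_{x\in\Sigma^S}\nu_\xi(x)\,\widehat C(b|_{S=x})(\tau).$$
3. Apply Lemma 2 to these polynomials. For each polynomial in the resulting subset, **select** one pair $(b,\tau)$ from step 2 that produces it. Add $b$, and $b|_{w=\sigma}$ for all $\sigma\in\Sigma$, to the batch.

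The learner then queries every experiment in the batch the number of times stated in Theorem 9. It lets $V_j$ consist of the circuits in $V_{j-1}$ whose output distributions on the batch are all within $\eta$ of the empirical distributions. If this set is empty, it halts with failure. After round $r$ it outputs any member of $V_r$.

### 6.4 Correctness

**Lemma 11** *Let $0\le j\le r$ and $C,C'\in V_j$, and compute weights and levels in $C$. If $w$ is relevant in $C$ and has level at most $j$, then the gate of $C'$ at $w$ is $\theta_j\omega(w)$-correct for $w$ in $C$.*

**Proof** We use induction on $j$. The case $j=0$ is vacuous. Since $V_j\subseteq V_{j-1}$ and $\theta_j\ge\theta_{j-1}$, we need only treat a wire $w$ of level exactly $j$. Let $g$ and $g'$ be its gates in $C$ and $C'$. Let $e$ leave $w$ free and fix the inputs of $g'$, and put $D=g'(e)$. We must bound $\operatorname{dist}(C(e),C(e|_{w=D}))$.

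*Reducing the free wires.* We may assume that only $w$ and descendants of $w$ are free. Free irrelevant wires can be fixed arbitrarily. The relevant wires other than $w$ and its descendants form a set that is closed under taking inputs, so their joint distribution is unaffected by fixing $w$. Hence $C(e)$ and $C(e|_{w=D})$ are mixtures, with the same coefficients, over the ways of fixing these wires consistently with $e$. By convexity it suffices to treat each term.

*Choosing a pattern.* Let $S$ be the set of free wires of level $j$. Then $w\in S$, and $|S|\le s$ by Lemma 10. Let $I(u)$ be the input list of $u$ in $C$. Let $P$ consist of the inputs of $g'$ and the wires outside $S$ that are inputs in $C$ of members of $S$.

Every wire of $P$ is fixed by $e$. For the inputs of $g'$ this is an assumption. An input of a member of $S$ has level at least $j$, and a free wire has level at most $j$, so a free input of a member of $S$ belongs to $S$. Taking $\alpha$ to be the restriction of $e$ to $P$, we obtain a pattern for which $e$ is a context.

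*The context $e$ is reliable.* Let $i=\lceil\log\omega(w)\rceil$. The free wires of $e|_{S=x}$ are descendants of $w$ of level less than $j$. By the inductive hypothesis and Lemmas 1 and 10, every $C''\in V_{j-1}$ satisfies
$$\operatorname{dist}\big(C(e|_{S=x}),C''(e|_{S=x})\big)\le t\theta_{j-1}\omega(w).$$
This includes $C''=\widehat C$, so the triangle inequality shows that $e$ is $i$-reliable. Note also that $\Delta_i\le4t\theta_{j-1}\omega(w)$.

*Comparing contexts.* Set $\xi_w(\sigma)=g(e)(\sigma)-D(\sigma)$, and set the other variables to the gate probabilities of $C$. For a context $b$ define
$$\varphi(b,\tau)=C(b)(\tau)-C(b|_{w=D})(\tau).$$
In every context, each input of a member of $S$ either lies in $S$ or is fixed by $\alpha$. Thus $\nu_\xi$ is the difference of two distributions on $\Sigma^S$: that of $S$ when $w$ is free, and that of $S$ when $w$ is drawn from $D$. Consequently $\sum_x|\nu_\xi(x)|\le2$, and
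$$\varphi(b,\tau)=\sum_x\nu_\xi(x)\,C(b|_{S=x})(\tau).$$
For every $i$-reliable $b$ it follows that
$$|\varphi(b,\tau)-f_{b,\tau}(\xi)|\le2\Delta_i.\tag{3}$$

Suppose $(b,\tau)$ was selected for this pattern and this $i$. Since $b$ fixes the inputs of $g'$ as $e$ does, $C'(b)=C'(b|_{w=D})$. Both $C$ and $C'$ belong to $V_j$, so their output distributions are within $2\eta$ of each other on $b$ and on each $b|_{w=\sigma}$. Hence $|\varphi(b,\tau)|\le4\eta$, and (3) gives
$$|f_{b,\tau}(\xi)|\le4\eta+2\Delta_i.$$
By Lemma 2, $|f_{e,\tau}(\xi)|\le8\eta+4\Delta_i$ for every $\tau$. Applying (3) to $e$ gives $|\varphi(e,\tau)|\le8\eta+6\Delta_i$. Therefore
$$\operatorname{dist}\big(C(e),C(e|_{w=D})\big)\le q(4\eta+3\Delta_i)\le16qt\,\theta_{j-1}\omega(w)=\theta_j\omega(w).$$
■

Each round uses fresh samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all the empirical distributions are within $\eta$ of the true ones. The target $C$ then belongs to $V_r$.

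Since $t^r\le2^d$ and $r\le d$, we have $\theta_r\le(32q)^d\eta$. By Lemmas 1 and 11, the output $C'$ satisfies
$$\operatorname{dist}(C(e),C'(e))\le n(2k)^d(32q)^d\eta=\varepsilon$$
for every experiment $e$.

### 6.5 Number of Experiments

There are $n^{O(s)}$ patterns, $O(d)$ values of $i$ and $r$ rounds. Each combination contributes at most $(q+1)(M^2+1)^M=s^{O(s)}$ experiments. Since $s\le n$, the total is $n^{O(s)}$.

If the graph is given, restrict $V_0$ to circuits with that graph, listing the inputs of each gate in a fixed order. All candidates then have the same levels and input lists. The proof of Lemma 11 uses only patterns in which $S$ consists of $w$ and some of its descendants in the same level, and in which the lists and $P$ are determined by the graph and $S$. By Lemma 10 there are at most $n2^sq^{ks}$ such patterns. Using only these gives $N=n^{O(1)}s^{O(s)}$. This completes the proof of Theorem 9.

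## 7. The Tradeoff at Logarithmic Depth

Fix $c>0$ and put $d=\lfloor c\log n\rfloor$. Let $Q(n,r)$ be the least number of queries with which an $r$-round learner learns $\mathcal C(n,d)$ for $\varepsilon=\delta=1/4$.

**Theorem 12** *For fixed $q\ge3$, $k\ge2$ and $c>0$, there are constants $c_1,c_2>0$ such that for all sufficiently large $n$ and all $r\ge1$,*
$$n^{c_1n^{c_1/r}}\le Q(n,r)\le n^{c_2n^{c_2/r}}.$$
*The lower bound holds already for transitively reduced circuits of fan-in two.*

**Proof** For $r\le d$, apply Theorem 9. The number of repetitions is polynomial in $n$, and
$$s\le4(2k)^{d/r}\le4n^{c\log(2k)/r}.$$
For $r>d$, use $d$ rounds, for which $s$ is constant. This proves the upper bound.

For the lower bound, let $\kappa=\min\{c/56,1/21\}$. If $r\le\kappa\log n$, the parameter $t$ of Theorem 7 is at least $\lfloor(\kappa\log n)/r\rfloor\ge1$. Then $2^t-1\ge n^{\kappa/r}/4$, and $\min\{d,\log n\}=\Omega(\log n)$, which gives the claim.

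If $r>\kappa\log n$, then $n^{\kappa/r}<2$, so it suffices to prove $Q(n,r)\ge n^{\Omega(1)}$. Consider a complete binary tree of exclusive or gates of depth $\lfloor\kappa\log n\rfloor$, with arbitrary constant bits at its $\ell\ge n^\kappa/2$ leaves. Any two of these $2^\ell$ circuits are at distance 1 on an experiment that fixes all leaves but one. For fixed randomness, a learner making $Q$ queries has at most $q^Q$ possible outputs, and each is correct for at most one of these circuits. Hence $q^Q\ge\frac34\,2^\ell$, and $Q=\Omega(n^\kappa)$. ■

**Corollary 13** *Fix $q\ge3$, $k\ge2$ and $c>0$. To learn $\mathcal C(n,\lfloor c\log n\rfloor)$ with a number of queries polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$, it is necessary and sufficient to use $\Theta(\log n)$ rounds. If the circuit graph is given, it is necessary and sufficient to use $\Theta(\log n/\log\log n)$ rounds.*

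**Proof** For an unknown graph, Theorem 9 with $r=d$ gives sufficiency. By Theorem 12, a polynomial bound forces $n^{c_1/r}=O(1)$, and so $r=\Omega(\log n)$.

For a given graph, take $r=\lceil2d\log k/\log\log n\rceil$ in Theorem 9. Then $k^{d/r}\le\sqrt{\log n}$, so $s=O(\sqrt{\log n}\,\log\log n)$ and $s^{O(s)}=n^{o(1)}$. The number of queries is polynomial. Conversely, a polynomial bound forces $2^t=O(\log n)$ for the parameter $t$ of Theorem 8. This gives $r=\Omega(\log n/\log\log n)$. ■

Theorems 7 and 9 also apply to deeper circuits. For $q\ge3$ and $\log n\le d\le\sqrt n$, they show that $\Theta(d)$ rounds are necessary and sufficient for polynomially many *distinct* experiments. At these depths our learner may repeat each experiment $2^{O(d)}$ times.

Finally, we show that the base $k$ in the term $k^{d/r}$ of Theorem 9 cannot be replaced by a smaller constant that works for every alphabet.

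**Theorem 14** *Fix $k\ge2$ and $0<\gamma<1$, and let $d=\lfloor\log_kn\rfloor$. There is a $q_0$ such that for every fixed $q\ge q_0$, every fixed $r\ge1$ and all sufficiently large $n$,*
$$n^{(1-\gamma)/r}\le\log Q(n,r)\le O\big(n^{1/r}\log^2n\big).$$

**Proof** Theorem 9 gives the upper bound, since $s=O(n^{1/r}\log n)$.

For the lower bound, choose a positive integer $p$ with $p/(p+2)>1-\gamma$, and put $B=k^p$ and $q_0=2^B$. Identify $q_0$ of the symbols with the $B$-bit strings. Let $T(\sigma)$ be uniform on the strings of even parity if $\sigma=0$, and on the strings of odd parity otherwise. Let $R_j$ return bit $j$, or 0 on any remaining symbol. Any $B-1$ shares are independent fair coins, so this is a $B$-way sharing scheme.

Use one stage with one root module, $A=1$ and $L=2$. Let the decoder be a $k$-ary tree of exclusive or gates of depth $p$. Under $e_K$ the output is exactly $\beta$, so the family is separated. Take
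$$t=\left\lfloor\frac{d-2}{r(p+2)}\right\rfloor,\qquad h=rt.$$
The depth is $(p+2)h+2\le d$. The number of wires is $O(B^h)=O(n^{p/(p+2)})$, which is at most $n$ for large $n$. Lemma 5 gives
$$\log Q(n,r)\ge B^t-1-\log n=\Omega\big(n^{p/((p+2)r)}\big),$$
and this exceeds $n^{(1-\gamma)/r}$ for large $n$. ■

## 8. Discussion and Open Problems

The nonadaptive learner of Angluin et al. (2009a) has no extension to three symbols that uses polynomially many value injection queries, whatever experiments replace its test paths. At logarithmic depth, such a learner needs a number of rounds proportional to the depth, and one round per unit of depth is enough. We make no claim about the running time of our learner, which searches over candidate circuits and contexts.

Two questions about the tradeoff remain. The first is the best constant in the exponent $n^{\Theta(1/r)}$ for a particular alphabet. Theorem 14 identifies it at depth $\log_kn$ in the limit of large alphabets, but the ternary construction spends much of its depth restoring the signal. The second concerns superlogarithmic depth, where the error allowed by Lemma 11 grows from level to level. We do not know whether $O(d)$ rounds suffice there when the total number of queries, including repetitions, must be polynomial.
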